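# Image manifolds which stay isometric to Euclidean space when the camera changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho and Grimes exhibited families of images with Euclidean geodesic geometry, whose parameters Isomap can therefore recover, and asked which datasets have this property. We prove converses for arbitrary smoothly parametrized families of compactly supported planar images, with or without edges. We work at finite blur and require exact isometry to survive small changes of the camera.

Suppose first that the metric is Euclidean in the given $d\ge2$ parameters, up to a linear change of variables, for a positive-measure set of Gaussian blur covariances. Then the family is either linear, as under a change of lighting, or the translation of one pattern added to a fixed background.

Suppose next only that the manifold is flat, in any coordinates, for a positive-measure set of cameras with three Gaussian channels. For $d=2$ we find all such families, locally on a dense open set of parameters; there are four types. For $d\ge3$ we show, in the same local sense, that all but two of the parameters act linearly. Consequently, every family of black-and-white images with three or more parameters is curved for almost every such camera.

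**Keywords:** Isomap; Manifolds of Articulated Images; Isometry; Rigidity; Phase Retrieval.

## 1 Introduction

As a scene is moved, deformed or relit, its images sweep out a manifold. Isomap [2] and Hessian Eigenmaps [3] try to recover the underlying parameters from unlabeled samples of that manifold. Both assume that it is, at least locally, isometric to Euclidean space. The same assumption, exact or approximate, supports later identifiability results in representation learning [4, 5].

The main theoretical evidence for the assumption is due to Donoho and Grimes [1]. They blurred the images, renormalized geodesic distance as the blur tends to zero, and found isometry for translations, pivots, horizons, hands and cartoon faces. They also found failures, such as rectangles and jointed fingers. Other work has studied the dependence of tangent spaces on scale [6], the curvature of the space of all contours [7], and the numerical curvature of particular datasets [8]. We know of no earlier classification of the families for which isometry holds.

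### 1.1 Changing the Camera

For one fixed camera, no useful classification can be expected. By Nash's theorem in Gromov's form [9], any family with enough parameters contains flat subfamilies of a prescribed dimension, bent to suit that camera. But a blur kernel is never known exactly, and a slight astigmatism or a slight tilt of a planar scene changes it. This suggests the

> **Question:** which image manifolds remain isometric to Euclidean space when the camera is slightly changed?

We address it without assuming anything about the objects or the mechanism that articulates them.

### 1.2 Results

For a fixed family, each property below holds either for all cameras of the stated class or for almost none.

- *Recovery of the given parameters* (Theorem 3.1). The parameters are Euclidean up to a linear map, for all Gaussian blurs, in exactly three cases: linear families, translations, and one-parameter brush strokes.
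- *Flatness with two parameters* (Theorem 4.1). Locally on a dense open set, a family flat for all three-channel Gaussian cameras is one of four types: a developable, a quadrature sum, a translation with exponential gain, or a compensated translation. Every family of these types is flat.
- *Flatness with more parameters* (Theorem 4.1). In the same sense, a flat family with $d\ge3$ is ruled by affine spaces of images of dimension at least $d-2$.
- *Black-and-white images* (Theorem 5.1). Every family with $d\geq3$ is curved for almost every three-channel camera.

These statements concern exact isometry at finite blur. They do not contradict the limiting isometries of [1].

The proofs use two classical tools. One is the control of Fourier phase by complex zeros, familiar from phase retrieval [11]. The other is the algebra of flat bilinear forms [12, 13].

Section 2 sets up the model. Section 3 treats the given parametrization and Section 4 treats flatness. Section 5 specializes to black-and-white images, and Section 6 concludes. The longest proof is in Appendix A.

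## 2 Geodesic Distance Through a Camera

### 2.1 Articulation Families

An *image* is a real, compactly supported distribution on $\mathbb R^2$.

**Definition 2.1** *A family is a map $\theta\mapsto I_\theta$ from a connected open set $\Theta\subset\mathbb R^d$ to images supported in a fixed compact set, such that $\langle I_\theta,\varphi\rangle$ is $C^\infty$ in $\theta$ for every test function $\varphi$, and $\partial_1I,\dots,\partial_dI$ are linearly independent at each $\theta$.*

Edges are allowed. For example, the indicator of any bounded measurable set, moved by a smooth family of diffeomorphisms, is smooth in this sense.

Let $T_\theta$ be the span of the $\partial_jI$. The *rank* of the family at $\theta$ is the codimension of
$$\{X\in\mathbb R^d:\ \partial_X\partial_YI\in T_\theta\text{ for all }Y\}.$$
It counts the parameters that act nonlinearly. Indeed, where the rank equals a constant $\rho$, the family is foliated by open pieces of $(d-\rho)$-dimensional affine spaces of images. This is the classical relative nullity theorem [12, 14]. To apply it here, project by finitely many test functions that realize both the immersion and the rank; adjoining any further test function leaves the foliation unchanged.

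### 2.2 Cameras

Let $\phi_\Sigma$ be the Gaussian density with positive definite covariance $\Sigma$. The blurred images $\phi_\Sigma\star I_\theta$ form an immersed submanifold of $L^2$, with metric
$$g_\Sigma(X,X)=\|\phi_\Sigma\star\partial_XI\|_{L^2}^2 .$$
The choice $\Sigma=h^2Id$ gives the manifold $M_h$ of [1].

A *three-channel camera* records three blurred copies of the image, each with its own covariance and gain. Its metric is
$$t_1g_{\Sigma_1}+t_2g_{\Sigma_2}+t_3g_{\Sigma_3},\qquad t_j>0 .$$
'Positive measure' and 'almost every' refer to Lebesgue measure on the 3 parameters of $\Sigma$, or on the 12 parameters of a three-channel camera.

### 2.3 One Frequency at a Time

Define the *transform* of $I_\theta$ and its reflection by
$$u(\theta,\xi)=\langle I_\theta,e^{\xi\cdot x}\rangle,\qquad \tilde u(\theta,\xi)=u(\theta,-\xi),\qquad \xi\in\mathbb C^2 .$$
By uniform boundedness, $u$ is jointly smooth. Its $\theta$-derivatives are entire of exponential type in $\xi$, real on $\mathbb R^2$, and of polynomial growth on $i\mathbb R^2$. On $i\mathbb R^2$ we have $\tilde u=\bar u$. Translating an image by $a$ multiplies its transform by $e^{\xi\cdot a}$.

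Differentials are always taken in $\theta$. With $q_\xi$ denoting the symmetric product $du\,d\tilde u$, Plancherel's theorem gives
$$g_\Sigma=(2\pi)^{-2}\int_{\mathbb R^2}e^{-k\cdot\Sigma k}\,q_{ik}\,dk. \tag{2.1}$$

**Lemma 2.1** *If a linear functional of finitely many derivatives of a tensor at a point vanishes on $g_\Sigma$ for a positive-measure set of $\Sigma$, then it vanishes on $q_\xi$ for all $\xi\in\mathbb C^2$.*

**Proof.** Let $F(\xi)$ be its value on $q_\xi$. This is an even entire function. The integral $\int e^{-k\cdot\Sigma k}F(ik)\,dk$ is analytic in $\Sigma$, so it vanishes identically. Differentiating at $\Sigma=Id$ shows that the moments of $e^{-|k|^2}F(ik)$ of even degree vanish. Those of odd degree vanish by symmetry. Completeness of the Hermite functions gives $F=0$. □

### 2.4 Entire Functions with Fixed Zeros

**Lemma 2.2** *(a) Let $U_\theta\not\equiv0$ be entire functions of exponential type, real on $\mathbb R^2$, depending smoothly on a parameter in a connected manifold. If all their zeros are zeros of one entire function $Z\not\equiv0$, then*
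$$U_\theta=e^{b(\theta)+\xi\cdot a(\theta)}U_{\theta_0}$$
*with $a,b$ real and smooth. In particular this holds, with $b=0$, if $U_\theta\tilde U_\theta$ is independent of $\theta$.*

*(b) If $\Lambda$ is meromorphic on $\mathbb C^2$ and $e^{\Lambda}$ is a quotient of entire functions of exponential type, then $\Lambda$ is affine.*

**Proof.** (a) On a complex line where $Z\not\equiv0$, the zeros lie in a fixed discrete set. By the argument principle, their multiplicities do not depend on $\theta$. Hadamard's factorization then shows that $U_\theta/U_{\theta_0}$ is the exponential of an affine function on that line. Near a real point where $Z\neq0$, the quotient is positive on $\mathbb R^2$ and its logarithm is affine on every line, hence affine.

(b) On a generic line, a pole of $\Lambda$ would be an essential singularity of $e^\Lambda$. So there are no poles, and Hadamard's factorization applies again. □

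We also use Malgrange's division theorem [15, Theorem 7.3.2]: if a transform divided by a real polynomial is entire, then the quotient is the transform of an image.

## 3 Recovering the Natural Parametrization

**Definition 3.1** *The parametrization is Euclidean for a camera if the camera's metric has constant coefficients in $\theta$.*

For convex $\Theta$, this says that geodesic distance equals $\|A(\theta-\theta')\|$ for an invertible matrix $A$. Continuum Isomap then recovers $\theta$ up to an affine map. The criterion of [1] is the case $A=c\cdot Id$. We allow $A$ to depend on the camera.

**Theorem 3.1** *The parametrization is Euclidean for a positive-measure set of $\Sigma$ if and only if the family has one of the following forms, with fixed images $B,f,f_j$:*

1. *Linear: $I_\theta=B+\sum_j\theta_jf_j$.*
2. *Translation: $d=2$ and $I_\theta=B+f(\cdot-L\theta)$, with $L$ an invertible matrix.*
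3. *Stroke: $d=1$ and $I_\theta=B+\int_{\theta_0}^\theta f(\cdot-a(t))\,dt$, with $a$ a smooth path.*

*It is then Euclidean for every $\Sigma$.*

Linear families describe a static scene under lamps of variable strength; compare [10]. A stroke is the ink deposited at a constant rate by a moving brush. The proof rests on a lemma that we use again in the Appendix.

**Lemma 3.1** *Suppose every $q_\xi$ has constant coefficients in a smooth coframe $\eta^1,\dots,\eta^d$ on $\Theta$. Then*
$$du=e^{\xi\cdot a(\theta)}\sum_j\psi_j(\xi)\,\eta^j, \tag{3.1}$$
*with $a$ smooth and the $\psi_j$ linearly independent transforms.*

*Suppose also that $d\ge2$ and $d\eta^j=\eta^j\wedge\lambda$ for a single 1-form $\lambda$. Then either $da\equiv0$ and $\lambda\equiv0$, or*
$$\xi\cdot da-\lambda=p(\theta)\sum_jA_j(\xi)\,\eta^j,\qquad \psi_j=A_j\psi, \tag{3.2}$$
*where $\psi$ is a transform, the $A_j$ are linearly independent real affine functions, and $p=1$ at some point.*

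**Proof.** Write $du=\sum U_j\eta^j$. Each $U_j\tilde U_j$ is independent of $\theta$, so Lemma 2.2 gives $U_j=e^{\xi\cdot a_j}\psi_j$ with $a_j(\theta_0)=0$. The off-diagonal coefficients of $q_{ik}$ are
$$\operatorname{Re}\big(\psi_j\bar\psi_l\,e^{ik\cdot(a_j-a_l)}\big).$$
These are constant. For a dense set of $k$, the continuous function $k\cdot(a_j-a_l)$ is therefore confined to a discrete set, and so vanishes. This proves (3.1).

Next write $\xi\cdot da-\lambda=\sum A_j(\xi,\theta)\eta^j$. Since $du$ is closed,
$$A_j(\xi,\theta)\psi_l=A_l(\xi,\theta)\psi_j .$$
Suppose the functions $A_j=A_j(\cdot,\theta_1)$ are not all zero for some $\theta_1$. Then $\psi_j=A_j\psi$ with $\psi$ meromorphic, and the $A_j$ are independent because the $\psi_j$ are. Their common zero set has codimension at least two. Hence $\psi$ is entire, and so is a transform.

At any other $\theta$, the vector $(A_j(\cdot,\theta))$ is a rational multiple of $(A_j)$. The multiplier is a polynomial because the $A_j$ are coprime, and it is constant by comparison of degrees. □

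**Proof of Theorem 3.1.** By Lemma 2.1, every $q_\xi$ has constant coefficients. Apply Lemma 3.1 with $\eta^j=d\theta_j$ and $\lambda=0$.

If $d=1$, (3.1) describes a stroke. If $da\equiv0$, it describes a linear family. Otherwise the $A_j$ are independent linear forms on $\mathbb R^2$. Thus $d=2$ and $da=p\,L\,d\theta$ with $L$ invertible. Closedness gives $dp\wedge d\theta_j=0$ for both $j$, so $p\equiv1$. Hence $du=\psi\,d(e^{\xi\cdot a})$ with $a$ affine, which is a translation.

Conversely, $q_\xi$ has constant coefficients in all three cases. □

The same list results if we ask only that geodesics belong to the scene rather than to the camera.

**Corollary 3.1** *Suppose the metrics $g_\Sigma$ have the same constant-speed geodesics for a positive-measure set of $\Sigma$. Then they are flat, and in suitable local coordinates the family is one of those in Theorem 3.1.*

**Proof.** These metrics share a Levi-Civita connection $\nabla$, and $\nabla q_\xi=0$ by Lemma 2.1. Take $\xi$ imaginary. If $q_\xi$ has rank one, it is locally the square of a parallel 1-form. If it has rank two, Koszul's formula gives $\nabla du\otimes d\bar u+\nabla d\bar u\otimes du=0$, so $du$ is parallel. By (2.1), the real parallel forms so obtained span the cotangent space. Thus $\nabla$ is flat, and Theorem 3.1 applies in its affine coordinates. □

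## 4 Flat Image Manifolds

We now give up the prescribed parametrization and ask only for zero curvature. The Euclidean coordinates may then change arbitrarily with the camera. The following four constructions are flat for all of our cameras.

### 4.1 Examples

**Developables.** These are the families of rank at most one. They include cylinders $f_s+tf$, cones $tf_s$ and tangent surfaces $f_s+t\,\partial_sf_s$ over any curve of images $f_s$. They are flat by the Gauss equation.

**Quadrature sums.** Let $I_{s,t}=I^{(1)}_s+I^{(2)}_t$, and suppose that
$$u_s\tilde u_t+\tilde u_su_t=0 .$$
This means that the Fourier transforms of the two velocities are everywhere $90^\circ$ out of phase. It holds, for example, if one velocity is an even image and the other is odd. Every camera gives a metric $E(s)\,ds^2+G(t)\,dt^2$, which is flat.

**Translations with exponential gain.** For a fixed $c\in\mathbb R^2$, let
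$$I_a=B+e^{c\cdot a}f(\cdot-a).$$
Every camera gives $e^{2c\cdot a}$ times a constant metric. This is flat because the logarithm of the conformal factor is harmonic.

**Compensated translations.** For a fixed integer $n\ge1$ and $a\neq0$, let
$$I_a=B+\sum_{j=0}^n\frac1{j!}\,(a\cdot\nabla)^jf(\cdot-a).$$
The pattern is shifted, and the shift is then undone to order $n$ by Taylor's formula. If $\psi$ is the transform of $f$, then $du$ is a constant multiple of $\psi\,(\xi\cdot a)^ne^{\xi\cdot a}\,\xi\cdot da$. Hence $q_{ik}$ is a constant multiple of $|\psi|^2\big(d(k\cdot a)^{n+1}\big)^2$. By (2.1), the metric is that of a two-dimensional cone in a weighted $L^2$ space, so it is flat.

### 4.2 The Classification

**Theorem 4.1** *Suppose a family is flat for a positive-measure set of three-channel cameras. Then every point of a dense open subset of $\Theta$ has a neighborhood on which the following holds.*

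*(a) If $d=2$, then in suitable coordinates the family is a developable, a quadrature sum, a translation with exponential gain (possibly $c=0$), or a compensated translation.*

*(b) If $d\ge3$, then the family has constant rank at most two. It is therefore foliated by open pieces of affine spaces of images of dimension at least $d-2$.*

*Conversely, a family satisfying the conclusion of (a) is flat for every three-channel camera.*

The converse follows from Section 4.1 and the continuity of curvature. The rest is proved in Appendix A.

## 5 Failures: Black-and-White Images

Call a family *black-and-white* if every $I_\theta$ is the indicator of a measurable set. No regularity of the boundaries is required.

**Theorem 5.1** *Consider a black-and-white family.*

*(a) If $d\ge2$ and the family is not a translation as in Theorem 3.1, its parametrization fails to be Euclidean for almost every $\Sigma$.*

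*(b) If $d\ge3$, then for almost every three-channel camera no open piece of the manifold is flat.*

*(c) If $d=2$, the manifold is flat for a positive-measure set of three-channel cameras if and only if, locally on a dense open set and in suitable coordinates, it is a translation or a quadrature sum.*

**Proof.** The midpoint of two distinct indicators is not an indicator, so the family contains no straight segment of images. This excludes linear families and gives (a). It also gives (b), on applying Theorem 4.1(b) to each ball of a countable base. In (c), it excludes developables.

It remains to exclude gains with $c\neq0$ and compensated translations. In both cases there is a segment in parameter space along which
$$\partial_tI_t=\rho(t)f_1(\cdot-tv),\qquad \rho>0,\quad\rho'>0 .$$
Fix a small $\tau>0$ and put $I'_t=I_{t+\tau}(\cdot+\tau v)$. Then $\partial_tI'_t=r(t)\,\partial_tI_t$, where $r(t)=\rho(t+\tau)/\rho(t)\ge r_0>1$ on a compact interval.

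The function $D_t=I'_t-r(t)I_t$ has derivative $-r'(t)I_t$, so it is Lipschitz in $t$ with values in $L^\infty$. But $|D_t-D_{t'}|\ge r_0-1$ wherever $I_t\neq I_{t'}$. Hence $I_t$ is locally constant, contrary to Definition 2.1. □

Quadrature sums do occur. Let $D$ be the indicator of the unit disk, let $R=[-2,2]\times[-8,-3]$, and for $5<s,t<6$ put
$$I_{s,t}=1_R+\big[D(\cdot-se_1)+D(\cdot+se_1)\big]+\big[D(\cdot-te_2)-D(\cdot+te_2)\big].$$
These images are black-and-white. The first bracket is even and the second is odd.

Part (b) covers the hands, cartoon faces, horizons and multiple disks of [1], viewed in a bounded frame, whenever they have at least three parameters. No redesign of their shapes and no reparametrization can make them exactly flat for more than a null set of cameras.

## 6 Conclusion

For two or more parameters, exact recovery of the given parametrization survives a change of Gaussian blur only for linear families and translations. Flatness alone, required for a positive-measure set of three-channel cameras, permits at most two nonlinear parameters.

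Two questions remain open. For gray-level families with $d\ge3$, Theorem 4.1 gives only a necessary condition, and we have not determined which families of rank two are flat. Also, we give no lower bound on curvature. It can be very small at high resolution, so approximate isometry may still be useful.

## A Proof of Theorem 4.1

**Notation.** It suffices to find, inside any nonempty open set, a smaller one on which the conclusion holds. We therefore shrink $\Theta$ freely. Curvature is analytic in the camera parameters, so the metric is flat for all three-channel cameras. By continuity this remains true when one or two gains vanish.

For a symmetric tensor $q$, let $C=C(q)$ be its Christoffel symbols of the first kind, regarded as a covector-valued symmetric form:
$$C(X,Y)(Z)=\tfrac12\big(\partial_Xq(Y,Z)+\partial_Yq(X,Z)-\partial_Zq(X,Y)\big).$$
This is linear in $q$, determines the first derivatives of $q$, and satisfies
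$$C(q_\xi)=\tfrac12\big(\partial^2u\otimes d\tilde u+\partial^2\tilde u\otimes du\big). \tag{A.1}$$
A metric $q$ is flat exactly when, for all $X,Y$,
$$q^{-1}\big(C(X,X),C(Y,Y)\big)-q^{-1}\big(C(X,Y),C(X,Y)\big)=\mathcal L(q), \tag{A.2}$$
where $\mathcal L(q)=\partial_X\partial_Yq(X,Y)-\frac12\partial_X^2q(Y,Y)-\frac12\partial_Y^2q(X,X)$.

Let $V_\theta$ be the real span of the 2-jets of the $g_\Sigma$ at $\theta$. Let $V$ consist of the smooth tensors whose 2-jet lies in $V_\theta$ at every $\theta$. By Lemma 2.1 and (2.1), the jets of the $q_\xi$ span the complexification of $V_\theta$. For real or imaginary $\xi$, we have $q_\xi\in V$.

Finally, put $J=du\wedge d\tilde u$.

**Lemma A.1** *Use Euclidean coordinates for $g_{Id}$, and let*
$$K_\theta=\{X:\ C(q_\xi)(X,\cdot)=0\text{ for all }\xi\}.$$
*If $J(\theta,\cdot)\equiv0$, then $K_\theta$ has codimension at most one. Otherwise the family has rank at most two at $\theta$.*

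**Proof.** Apply (A.2) to $g_{Id}+sg_\Sigma+tg_{\Sigma'}$ and take the terms of second order in $(s,t)$. By polarization, every $C=C(q)$ with $q\in V_\theta$ satisfies
$$\langle C(X,X),C(Y,Y)\rangle=|C(X,Y)|^2. \tag{A.3}$$
The Chern–Kuiper lemma [12, 13] states that a symmetric bilinear form satisfying (A.3), with values in an $r$-dimensional Euclidean space, has a kernel of codimension at most $r$. For imaginary $\xi$, the values of $C(q_\xi)$ lie in the span of $\operatorname{Re}du$ and $\operatorname{Im}du$. Its kernel thus has codimension at most two, and at most one if $J\equiv0$.

On the open set of imaginary $\xi$ where this kernel has least dimension, it varies smoothly. Follow a curve in that set, let $X$ be a smooth section of the kernel, and denote derivatives along the curve by dots. Then
$$\dot C(X,\cdot)=-C(\dot X,\cdot),\qquad\text{so}\qquad \dot C(X,X)=0 .$$
Since $\dot C$ also satisfies (A.3), we get $\dot C(X,\cdot)=0$. Therefore $\dot X$ lies in the kernel. The kernel is thus locally constant in $\xi$, and by analyticity it equals $K_\theta$.

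If $J\not\equiv0$, then (A.1) gives $\partial^2u(X,\cdot)=0$ for $X\in K_\theta$. So the rank is at most two. □

**Lemma A.2** *Suppose $d\ge2$ and $J\equiv0$ on $\Theta$. After shrinking, either the rank is at most one, or $d=2$ and the family is a translation or a compensated translation.*

**Proof.** Keep the Euclidean coordinates, and write $\nabla$ for differentiation in them. If $K_\theta=\mathbb R^d$ throughout, Theorem 3.1 applies. Otherwise we may assume that $C(q_{\xi_0})\ne0$ on $\Theta$ for some imaginary $\xi_0$, so that $K$ is a hyperplane field. We work with $\xi$ near $\xi_0$, moving $\xi_0$ slightly when needed to avoid zeros of nonzero analytic functions.

*Step 1: the common phase.* Since $J=0$, we can write $du=e^{2\Omega}d\tilde u$, where $e^{2\Omega}$ is a quotient of transforms. The form $\omega=d\Omega$ is meromorphic in $\xi\in\mathbb C^2$, odd, and real on $\mathbb R^2$. It satisfies $\omega\wedge du=0$. Consequently $\sigma=e^{-\Omega}du$ is closed, and
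$$q_\xi=\sigma^2,\qquad C(q_\xi)=\nabla\sigma\otimes\sigma .$$
Thus $\nabla_X\sigma=0$ for $X\in K$. If $\omega\equiv0$, then also $\nabla_Xdu=0$, and the rank is at most one. So assume $\omega=\mu\sigma$ with $\mu\neq0$.

At $\xi_0$, the form $\nabla\sigma$ is the Hessian of a real function and has constant rank one. By the relative nullity theorem for the graph of that function, the leaves of $K$ are pieces of hyperplanes. Projecting a constant vector orthogonally onto $K$ gives a field $X\neq0$ in $K$ with $\nabla_XX=0$.

Put $U=du(X)=e^\Omega\sigma(X)$. Along the integral lines of $X$, both $\sigma(X)$ and $U\tilde U=\sigma(X)^2$ are constant. By Lemma 2.2(a),
$$\ell:=\omega(X)=XU/U$$
is a real linear form in $\xi$. It is nonzero because $\ell=\mu\sigma(X)$ and $U\not\equiv0$.

Since $\omega$ and $\sigma$ are closed, we may define $\kappa$ by $d\log\mu=\kappa\omega$. Set $W=U/\ell=e^\Omega/\mu$. Then
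$$\kappa=\frac{X\ell}{\ell^2},\qquad d\kappa\wedge\omega=0,\qquad du=W\omega,\qquad d\log W=(1-\kappa)\omega. \tag{A.4}$$
In particular, $\kappa$ is rational in $\xi$ and homogeneous of degree $-1$.

*Step 2: the phase is linear in $\xi$.* Let $\Lambda=\Omega_\theta-\Omega_{\theta_0}$ and $\mathcal E=\xi\cdot\partial_\xi$. Since $e^{2\Lambda}$ is a quotient of functions of exponential type, $\mathcal E\Lambda$ is meromorphic on $\mathbb C^2$. After shrinking, one of three cases holds.

- *$d\kappa\not\equiv0$ at every $\theta$.* Then $\omega=(\ell/X\kappa)\,d\kappa$ is homogeneous of degree one. So $\Lambda=\mathcal E\Lambda$ is meromorphic.
- *$\kappa$ is independent of $\theta$ and not identically zero.* Then $W_\theta/W_{\theta_0}=e^{(1-\kappa)\Lambda}$. Its logarithmic derivative $(1-\kappa)\mathcal E\Lambda+\kappa\Lambda$ is meromorphic, and hence so is $\Lambda$.
- *$\kappa\equiv0$.* Then $dW=du$, so $\ell_{\theta_0}W_\theta=U_{\theta_0}+\ell_{\theta_0}(u_\theta-u_{\theta_0})$ is a transform. As $\omega$ is odd, $W\tilde W$ is independent of $\theta$. Lemma 2.2(a) then shows that $e^\Lambda=W_\theta/W_{\theta_0}$ is the exponential of a linear form.

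Applying Lemma 2.2(b) in the first two cases, we find that $\omega$ is always affine in $\xi$. Being also odd, real and closed, it equals $\xi\cdot da$ for a smooth map $a:\Theta\to\mathbb R^2$.

Since $du=W\,\xi\cdot da$ and the family is immersed, $da$ is injective. Hence $d=2$, and $a$ is a local coordinate. Moreover $W$ is entire, because $\xi_1W$ and $\xi_2W$ are.

*Step 3: integration.* We have $\nabla_X\omega=\kappa\ell\,\omega$. The left side is linear in $\xi$, and the components of $\omega$ in the coordinate $a$ are $\xi_1,\xi_2$. So $\kappa\ell$ is independent of $\xi$.

If $\kappa\equiv0$, then $W=\psi(\xi)e^{\xi\cdot a}$, and the family is a translation.

Otherwise we may assume $\kappa=1/(\xi\cdot v(\theta))$. By (A.4), $(\xi\cdot dv)\wedge(\xi\cdot da)=0$ for all $\xi$. Thus $dv=\gamma\,da$ for a scalar $\gamma$, which is constant by closedness. If $\gamma=0$, then
$$W_\theta/W_{\theta_0}=\exp\Big(\big(1-\tfrac1{\xi\cdot v}\big)\,\xi\cdot(a-a_0)\Big),$$
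which is not meromorphic when $a-a_0$ is not parallel to $v$. So $\gamma\neq0$, and we choose the origin of $a$ so that $v=\gamma a$. With $n=-1/\gamma$, (A.4) integrates to
$$W=\psi(\xi)\,(\xi\cdot a)^ne^{\xi\cdot a}.$$

The quotients $W_\theta/W_{\theta_0}$ are meromorphic, so $n$ is an integer. If $n<0$, the nonzero entire function $W_{\theta_0}$ would vanish on infinitely many lines through the origin, which is impossible. Hence $n\geq1$. Any pole of $\psi$ lies on all the lines $\xi\cdot a=0$, so $\psi$ is entire and is a transform. Comparison with Section 4.1 identifies a compensated translation. □

Lemmas A.1 and A.2 prove part (b). For part (a), we may now assume that **$d=2$, the rank is two, and $J(\theta,\cdot)\not\equiv0$ at every $\theta$.** Coordinates are again arbitrary. We record three facts.

First, multiplying (A.2) by $\det q$ gives a homogeneous cubic identity in the 2-jet of $q$. It holds on positive combinations of any three $g_\Sigma$. By polarization, it holds on all of $V_\theta$.

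Second, at no point are there vectors $X\ne0$ and $Y$ such that
$$C(q)(X,X)=q(Y,\cdot)\quad\text{for all }q\in V_\theta. \tag{A.5}$$
Indeed, (A.1) and $J\not\equiv0$ would give $\partial_X^2I=\partial_YI$. The second fundamental form would vanish on $(X,X)$. By the Gauss equation it would vanish on $(X,\cdot)$, contradicting rank two.

Third, $V$ contains the square of an exact form. Choose a real direction $v$ on which $du$ is not identically zero, and expand
$$du(\theta,\tau v)=\tau^j\,dm(\theta)+O(\tau^{j+1}),\qquad dm\not\equiv0 .$$
The leading Taylor coefficient of $q_{\tau v}$ is $\pm dm^2$, so $dm^2\in V$. We shrink so that $dm\neq0$.

The values at $\theta$ of the jets in $V_\theta$ include $dm^2$ and a definite form. They therefore span a space of dimension two or three, and we may take this dimension to be constant.

**Lemma A.3** *If the dimension is two, the family is locally a quadrature sum.*

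**Proof.** Choose coordinates $s=m$ and $t$ that are orthogonal for $g_{Id}$. Every $q\in V$ then has the form $E\,ds^2+G\,dt^2$, and the cubic identity reads
$$2EG(E_{tt}+G_{ss})=G(E_t^2+E_sG_s)+E(G_s^2+E_tG_t).$$
Since $ds^2\in V$, we may add any constant to $E$. This splits the identity into two:
$$E_t^2+E_sG_s=0,\qquad 2G(E_{tt}+G_{ss})=G_s^2+E_tG_t. \tag{A.6}$$
We regard $E$, $G$ and their derivatives as linear forms on $V_\theta$.

Suppose the form $E_t$ is nonzero at some point, and hence nearby. Unique factorization gives
$$E_s=\nu E_t,\qquad G_s=-E_t/\nu$$
for a smooth function $\nu(\theta)\neq0$. Differentiating these relations gives $E_{tt}+G_{ss}=\beta E_t$ for some function $\beta(\theta)$. The second equation of (A.6) now yields $E_t+\nu^2G_t=2\beta\nu^2G$. For $X=\partial_s-\nu\partial_t$ we obtain
$$\begin{aligned}C(X,X)&=\tfrac12(E_s-2\nu E_t-\nu^2G_s)\,ds+\tfrac12(-E_t-2\nu G_s+\nu^2G_t)\,dt\\&=\beta\nu^2G\,dt .\end{aligned}$$
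This is an instance of (A.5), which is impossible.

So $E_t=0$, and at each point one of the forms $E_s,G_s$ vanishes. If $E_s=0$, then $C(\partial_s,\partial_s)=0$, which is again (A.5). Hence $G_s=0$ and $C(\partial_s,\partial_t)=0$. By (A.1), $u_{st}=0$. Since $q_\xi$ is diagonal, the two summands are in quadrature. □

For a covector $\pi$, let $\pi^\perp$ be the vector with $\eta(\pi^\perp)=\pi\wedge\eta$ for all $\eta$. Here the coordinates identify 2-forms with scalars.

**Lemma A.4** *If the dimension is three, then at each point*
$$C(q)=q(\Gamma,\cdot)+S(q)\otimes\lambda\qquad(q\in V_\theta). \tag{A.7}$$
*Here $\Gamma$ is a vector-valued symmetric form, $\lambda$ is a nonzero multiple of $dm$, and $S$ is the linear map on values determined by $S(\pi^2)=(M\pi)^2$ for an invertible matrix $M$.*

**Proof.** The adjugate of $\pi^2$ is $(\pi^\perp)^2$. The cubic identity therefore gives
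$$\det\big(\pi\wedge C(q)\big)=0\quad\text{whenever $q$ has value }\pi^2. \tag{A.8}$$
Choose a linear lifting of values to jets in $V_\theta$, and use it to define $P(\pi)=\pi\wedge C(\pi^2)$. This is a cubic in $\pi$ whose values are degenerate symmetric forms.

Suppose $P(\pi)(X,X)\equiv0$ for some $X$. Then the quadratic map $\pi\mapsto C(\pi^2)(X,X)$ is everywhere parallel to $\pi$, so it equals $\pi(Y)\pi$ for some $Y$. Thus the equation in (A.5) holds on the lifted jets.

We claim that jets with value zero have $C=0$. For such jets $q'$, (A.8) gives
$$\det\big(P(\pi)+\tau\,\pi\wedge C(q')\big)=0\quad\text{for all }\tau .$$
A linear space of degenerate symmetric $2\times2$ forms lies in a line $\mathbb R\alpha^2$. Vary first $\pi$ and then $q'$. If the claim failed, all these $C(q')$ would lie in $\alpha^2\otimes(\mathbb R^2)^*$ for a single $\alpha\ne0$. The coefficient of $\tau$ would then give $P(\pi)(X,X)\equiv0$ for $X=\alpha^\perp$. So (A.5) would hold on all of $V_\theta$, a contradiction. Hence $C(q)$ depends only on the value of $q$.

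Since $\det P=0$, unique factorization gives $P=p(\pi)\,w(\pi)^2$, where the covector $w$ has coprime components of degree zero or one. If $P=0$ or $w$ is constant, (A.5) holds again. Therefore
$$P(\pi)=(\pi\wedge\lambda)\,(M\pi)^2$$
with $\lambda\ne0$ and $M$ invertible. The values of $C(\pi^2)-(M\pi)^2\otimes\lambda$ are parallel to $\pi$, which gives (A.7).

Finally, $C(dm^2)=\partial^2m\otimes dm$. So $P(dm)=0$, and $\lambda$ is parallel to $dm$. □

**Lemma A.5** *The matrix $M$ is scalar.*

**Proof.** By Lemma A.4, the elements of $V$ obey a linear system expressing their first derivatives in terms of their values. Its coefficients are smooth, as one sees by computing them from three elements with independent values. So $V$ is three-dimensional, and a nonzero element of its complexification vanishes nowhere. Write
$$q_\xi=c_0(\xi)\,dm^2+c_1(\xi)\,q_1+c_2(\xi)\,q_2,$$
where the $c_j$ are linearly independent entire functions. Use coordinates $(s,t)$ with $s=m$.

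We first show that the zeros of $J$ do not move. By (A.1) and (A.7), with $H=\partial^2u-du(\Gamma)$,
$$H\otimes d\tilde u+\tilde H\otimes du=2S(q_\xi)\otimes\lambda .$$
If $q_\xi\ne0$, then $S(q_\xi)\neq0$, so $ds$ lies in the span of $du$ and $d\tilde u$. If also $J(\theta,\xi)=0$, both are multiples of $ds$, so $u_t=\tilde u_t=0$ there. The entire function
$$u_t\tilde u_t=c_1\,q_1(\partial_t,\partial_t)+c_2\,q_2(\partial_t,\partial_t)$$
is a nontrivial combination of $c_1,c_2$, and it then vanishes to second order at $\xi$. Hence both Wronskians
$$c_1\,\partial_{\xi_j}c_2-c_2\,\partial_{\xi_j}c_1,\qquad j=1,2,$$
vanish at $\xi$. They also vanish when $q_\xi=0$. They do not depend on $\theta$, and at least one is not identically zero.

Lemma 2.2(a) therefore applies to $J$. Since $J$ is odd in $\xi$, the linear term in the exponent vanishes, and $J_\theta=e^{b(\theta)}J_{\theta_0}$.

Now fix $\theta$. As $\det q_\xi=-J^2/4$, the two quadratic forms
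$$Q_j(q)=\partial_j\det q-2(\partial_jb)\det q,\qquad j=1,2,$$
vanish at every $q_\xi$. The common zeros of two independent quadratic forms on $\mathbb C^3$ lie in finitely many planes. The $q_\xi$ do not, because the $c_j$ are independent entire functions. Hence $Q_1$ and $Q_2$ are linearly dependent.

At a tensor with value $\pi^2$, however,
$$Q_j=2P(\pi)(\partial_j,\pi^\perp)=2(\pi\wedge\lambda)(\pi\wedge M\pi)(M\pi)_j .$$
The two components of $M\pi$ are independent linear forms. Thus $\pi\wedge M\pi\equiv0$, and $M$ is scalar. □

**Lemma A.6** *If the dimension is three, the family is locally a translation with exponential gain.*

**Proof.** After rescaling $\lambda$, (A.7) becomes $C(q)=q(\Gamma,\cdot)+q\otimes\lambda$. This determines $\lambda\neq0$ and $\Gamma$ uniquely and smoothly. It says that every $q\in V$ is parallel for the connection with symbols $\Gamma^l_{jk}+\delta^l_j\lambda_k$.

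The curvature of this connection annihilates every symmetric form, so it is zero. A local parallel coframe satisfies $d\eta^j=\eta^j\wedge\lambda$, and every $q_\xi$ has constant coefficients in it. Lemma 3.1 gives (3.2), with $p$ nowhere zero because $\lambda\neq0$.

It follows that $q_\xi$ is a multiple of $\lambda^2-(\xi\cdot da)^2$. These forms span three dimensions only if $da$ is invertible. By (3.2), $\lambda=-c\cdot da$ for a constant vector $c$, and
$$du=p^{-1}\psi\,e^{\xi\cdot a}\,(\xi+c)\cdot da .$$
Closedness for all $\xi$ makes $p^{-1}$ a constant multiple of $e^{c\cdot a}$. Integrating gives $I_a=B+e^{c\cdot a}f(\cdot-a)$. □

Lemmas A.2, A.3 and A.6 cover every case in which a two-parameter family is not developable. This proves part (a). □
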